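# HILBERT KERNELS AND COVERS BY CONES OF SMALL DETERMINANT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sebő conjectured that a pointed cone is covered by unimodular cones spanned by elements of its Hilbert basis. This is false. We ask how large the determinants in such a cover must be allowed to grow when the Hilbert basis has $n+m$ elements in dimension $n$, that is, when its Hilbert kernel has dimension $m$.

The answer is exponential in $m$ and independent of $n$. There is always a regular triangulation by Hilbert basis elements with all determinants at most $10^m$, and for some cones every cover has a determinant at least $2^{\lfloor m/4\rfloor}$. The bound $O(16^m)$ can be attained in polynomial time.

Sebő also conjectured that the cone of a linearly dependent pointed Hilbert basis is covered by the cones of smaller Hilbert bases contained in it. We prove that for each $m$ this fails for only finitely many Gale diagrams, up to unimodular equivalence and repetition of vectors.

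## 1. Introduction

Sebő (1990) proposed to derive an integer Carathéodory theorem from a stronger geometric statement, which he gave in three forms. Let $H$ be the Hilbert basis of a pointed $n$-dimensional cone.

- Conjecture B asks for a cover of the cone by cones spanned by $n$ elements of $H$ with determinant $\pm1$.
- Conjecture C asks, when $H$ is linearly dependent, for a cover by the cones of Hilbert bases properly contained in $H$.
- Conjecture D would provide one objective function whose optimal bases form a unimodular triangulation.

He proved these for $|H|=n+1$, extending a result of Gerards. He also observed that only the linear relations among the elements of $H$ matter, and called the space of these relations the *Hilbert kernel*. We call its dimension $m=|H|-n$ the *corank*.

Dueck, Hoşten and Sturmfels (2009) obtained a regular unimodular triangulation in corank 2. In corank 4 the conjectures fail, by an example of Bruns and Gubeladze (1999). Later work has measured the failure in two ways. One can keep the Hilbert basis and use more than $n$ of its elements; see Aliev, Henk, Hogan, Kuhlmann and Oertel (2024). Or one can keep the determinant 1 and admit generators outside the Hilbert basis; see Oertel and Wengiel (2026).

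There is a third way, which we have not found in the literature. Keep both the Hilbert basis and the number $n$, and relax the determinant.

**QUESTION** *Is the cone of a pointed Hilbert basis of corank $m$ covered by cones spanned by $n$ of its elements, with determinants bounded in terms of $m$ alone? If so, how fast does the bound grow?*

The subdeterminants of $H$ are already unbounded in corank 1, so the bases have to be chosen well. Gerards and Sebő (1987) guarantee one basis of determinant $\pm1$, but its cone need not contain a prescribed vector. The best general bound known to us is implicit in the proofs of Cook, Fonlupt and Schrijver (1986) and Sebő (1990). For fixed $m$ it grows like $n^m$ (see Remark 1 in Section 2).

In Section 2 we show that the answer is yes, and that the optimal bound is $2^{\Theta(m)}$. The upper bound holds for a triangulation given by a single 0-1 objective function and a perturbation of it. In Section 3 we show that the covering statement of Conjecture C has only finitely many exceptional Gale diagrams in each corank. Section 4 contains an application to totally dual integral systems and some open questions.

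We now fix the terminology. Let $H=(a_1,\dots,a_k)$ be a family of vectors of $\mathbb Z^n$ spanning $\mathbb R^n$, and let $A$ be the matrix with these columns. *We always suppose that $H$ is pointed*: no nontrivial non-negative combination of the $a_i$ is 0. We call $H$ a *Hilbert generating system* if every vector of $\mathrm{cone}(H)\cap\mathbb Z^n$ is a non-negative integer combination of $H$. It then generates the lattice $\mathbb Z^n$. It is a *Hilbert basis* if, moreover, none of its elements is a non-negative integer combination of the others.

Let $H$ be a Hilbert generating system, and put
$$m=k-n,\qquad S=\{x\in\mathbb R^k: Ax=0\},\qquad L=S\cap\mathbb Z^k .$$
Let $B$ be a $k\times m$ matrix whose columns form a basis of the lattice $L$. Its rows form the *Gale diagram* of $H$, which is unique up to the action of $GL_m(\mathbb Z)$. An index set as a subscript selects columns of $A$, rows of $B$, or coordinates of a vector.

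For an $n$-element set $I\subseteq\{1,\dots,k\}$ write $D(I)=|\det A_I|$, and call $I$ *basic* if $D(I)\ne0$. If $T$ is the complement of $I$, the map $y\mapsto A_Ty$ from $\mathbb Z^T$ to $\mathbb Z^n/A_I\mathbb Z^I$ is onto, with kernel $B_T\mathbb Z^m$. Therefore
$$D(I)=|\det B_T|. \tag{1.1}$$

For $c\in\mathbb R^k$ and $w\in\mathrm{cone}(H)$ consider the linear program
$$\max\{c\lambda: A\lambda=w,\ \lambda\ge0\}. \tag{1.2}$$
Its dual polyhedron $\{\pi:\pi a_i\ge c_i \text{ for all } i\}$ is nonempty and has vertices. A vertex $\pi$ defines the set $I_\pi=\{i:\pi a_i=c_i\}$ and the family $H_\pi=(a_i:i\in I_\pi)$. We call either of them a *cell* of $c$.

Each cell spans $\mathbb R^n$. By complementary slackness the cones of the cells cover $\mathrm{cone}(H)$; they form the *regular subdivision* defined by $c$. A small generic perturbation of $c$ refines it to a *regular triangulation*, whose cells are basic sets contained in cells of $c$ (see De Loera, Rambau and Santos (2010)). For every $z\in S$ we have
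$$cz=\sum_{j\notin I_\pi}(c_j-\pi a_j)z_j,\qquad\text{where } c_j-\pi a_j<0 \text{ for } j\notin I_\pi. \tag{1.3}$$

Three known results will be needed. The first is part of Sebő's characterization of Hilbert kernels (his Theorem 5.3). We write $x\equiv y$ if $x-y$ is an integer vector, and $z<1$ if every coordinate of $z$ is less than 1.

**Theorem 1.1** *Let $H$ be a Hilbert generating system. For every $x\in S$ there exists $z\in S$ with $z\equiv x$ and $z<1$.*

**Proof.** Let $\{x\}=x-\lfloor x\rfloor$. The vector $A\{x\}=-A\lfloor x\rfloor$ is integer and lies in $\mathrm{cone}(H)$. So it equals $A\nu$ for some integer $\nu\ge0$. Take $z=\{x\}-\nu$.

Q.E.D.

We call any such $z$ a *remainder* of $x$. Note that *if $x_j$ is an integer, then $z_j$ is a non-positive integer.*

The second result is due to Bruns and Gubeladze (1999). It was strengthened by Bruns, Gubeladze, Henk, Martin and Weismantel (1999).

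**Theorem 1.2** *There is a pointed Hilbert basis of 10 vectors in $\mathbb Z^6$ whose cone is not covered by the cones of the basic sets with $D(I)=1$.*

The third is due to Hensley (1983) and, in this form, to Lagarias and Ziegler (1991).

**Theorem 1.3** *A $d$-dimensional lattice polytope whose only interior lattice point is the origin has volume at most $14^{d2^{d+1}}$. Up to the action of $GL_d(\mathbb Z)$ there are finitely many such polytopes.*

## 2. Triangulations with small determinants

Cook, Fonlupt and Schrijver maximize the sum of all coefficients in (1.2). We count only $m$ of them, those *outside a basis of largest determinant*. Put
$$\kappa=\sqrt e\,(1+\sqrt2)^2<9.61 .$$

**Theorem 2.1** *Let $H\subseteq\mathbb Z^n$ be a pointed Hilbert generating system of corank $m\ge1$. Let $\rho\ge1$, and let $I_0$ be a basic set with $D(I)\le\rho D(I_0)$ for every basic set $I$. Define $c_i=0$ for $i\in I_0$ and $c_i=1$ otherwise. Then every basic set $I$ contained in a cell of $c$ satisfies*
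$$D(I)\le\rho\,\kappa^m .$$
*In particular, taking $\rho=1$, the cone of $H$ has a regular triangulation by elements of $H$ with all determinants less than $10^m$.*

The idea is to represent each residue class modulo the lattice of $A_I$ by a remainder. Optimality confines these remainders to an $m$-dimensional simplex, and the choice of $I_0$ makes the simplex small in all coordinate projections. We begin with the counting step. Estimating lattice points by the volumes of coordinate projections is a classical device; compare Davenport (1951).

**Lemma 1** *Let $\rho\ge1$, and let $M$ be a real $m\times m$ matrix all of whose minors are at most $\rho$ in absolute value. Let*
$$\Delta=\{\xi\in\mathbb R^m:\xi\ge0,\ \xi_1+\dots+\xi_m\le m\}.$$
*Then every translate of $M\Delta$ contains at most $\rho\kappa^m$ integer points.*

**Proof.** Let $K$ be such a translate. The cubes $y+[0,1]^m$, for $y\in K\cap\mathbb Z^m$, have disjoint interiors and lie in $K+[0,1]^m$. Adding a unit segment to a compact convex set increases its volume by the volume of its orthogonal projection along that segment. Applying this to each coordinate direction in turn gives
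$$|K\cap\mathbb Z^m|\le\mathrm{vol}(K+[0,1]^m)=\sum_{J\subseteq\{1,\dots,m\}}\mathrm{vol}_{|J|}(K_J). \tag{2.1}$$
Here $K_J$ is the projection of $K$ to the coordinates in $J$, and the empty set contributes 1.

Let $|J|=j\ge1$. The set $K_J$ is a translate of $M_J\Delta$, where $M_J$ consists of the rows of $M$ indexed by $J$. Every $p\in M_J\Delta$ can be written as $M_J\xi$ with $\xi\in\Delta$ supported on linearly independent columns of $M_J$: take a basic optimal solution of $\min\{\sum\xi_i:M_J\xi=p,\ \xi\ge0\}$.

Thus, apart from a null set, $M_J\Delta$ is covered by at most $\binom mj$ simplices, one for each independent set $R$ of $j$ columns. The simplex belonging to $R$ has volume $|\det M_{J,R}|\,m^j/j!$. By (2.1),
$$|K\cap\mathbb Z^m|\le\rho\sum_{j=0}^m\binom mj^2\frac{m^j}{j!}.$$
Since $(m/2)^j/j!\le e^{m/2}$, the last sum is at most
$$e^{m/2}\sum_{j=0}^m\binom mj^2 2^j\le e^{m/2}\Big(\sum_{j=0}^m\binom mj2^{j/2}\Big)^2=\kappa^m .$$

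Q.E.D.

**Proof of Theorem 2.1.** Let $I\subseteq I_\pi$ be basic, and let $T$ and $T_0$ be the complements of $I$ and $I_0$. By (1.1), $B_T$ and $B_{T_0}$ are nonsingular. Put $M=B_TB_{T_0}^{-1}$, so that
$$z_T=Mz_{T_0}\qquad\text{for every } z\in S. \tag{2.2}$$

**Claim 1** *Every minor of $M$ is at most $\rho$ in absolute value.*

The matrix $BB_{T_0}^{-1}$ has $M$ in the rows $T$ and the identity matrix in the rows $T_0$. Let $J\subseteq T$ and $R\subseteq T_0$ have the same size. The rows indexed by $J$, together with those indexed by $T_0\setminus R$, form a square matrix of determinant $\pm\det M_{J,R}$. This determinant is 0 if a row is repeated. Otherwise, by (1.1), its absolute value is $D(I')/D(I_0)$, where $I'$ is the complement of $J\cup(T_0\setminus R)$. This ratio is at most $\rho$.

**Claim 2** *The set $M\mathbf 1-M\Delta$ contains at least $D(I)$ integer points, where $\mathbf 1$ is the all-one vector.*

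Let $y\in\mathbb Z^T$. There is a unique $x\in S$ with $x_T=y$. Let $z$ be a remainder of $x$. Since $z-x\in L$, the vector $z_T$ is integer and congruent to $y$ modulo $B_T\mathbb Z^m$. Also $z_T\le0$.

Every index outside $I_\pi$ belongs to $T$, so (1.3) gives
$$\sum_{j\in T_0}z_j=cz\ge0. \tag{2.3}$$
Together with $z<1$, this shows that $\mathbf 1-z_{T_0}\in\Delta$. By (2.2), $z_T\in M\mathbf 1-M\Delta$. Hence this set meets every residue class of $\mathbb Z^T$ modulo $B_T\mathbb Z^m$. By (1.1) there are $D(I)$ such classes, and Claim 2 is proved.

Lemma 1, applied to $-M$, now gives $D(I)\le\rho\kappa^m$. The triangulation is obtained by perturbing $c$.

Q.E.D.

**Remark:**

1. For the all-one objective function, the argument of Claim 2 gives $\sum_{j\in T}|z_j|\le\sum_{i\in I}z_i<n$, whence $D(I)\le\binom{n+m-1}{m}$. This is the bound implicit in the proof of Cook, Fonlupt and Schrijver; Sebő's refinement lowers $n$ by one. For that objective function the dependence on $n$ is real. Let $n\ge3$, and take $a_i=e_i$ for $i<n$, $a_{n+1}=e_n$, and $a_n=(n-1)e_n-e_1-\dots-e_{n-1}$. This is a Hilbert basis of corank 1, and the only cell is $\{a_1,\dots,a_n\}$, of determinant $n-1$. Theorem 2.1 maximizes the coefficient of $a_{n+1}$ instead, and all its cells are unimodular.

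2. For $\rho=1$ the same objective function also has a proximity property independent of $n$: *if $w$ is integer and $\lambda$ is optimal in (1.2), there is an integer $\nu\ge0$ with $A\nu=w$ and $\|\lambda-\nu\|_\infty<2m$.* Indeed, choose an integer $\mu$ with $A\mu=w$, let $z$ be a remainder of $\lambda-\mu$, and put $\nu=\lambda-z$. This vector is integer and its coordinates exceed $-1$, so $\nu\ge0$. Since $\lambda$ is supported on a cell, (2.3) holds, and hence $\|z_{T_0}\|_1<2m$. As in Claim 1, every entry of $BB_{T_0}^{-1}$ lies in $[-1,1]$. So $\|z\|_\infty<2m$.

We next show that exponential growth cannot be avoided, even for covers. Let $\delta(m)$ be the least integer such that the cone of every pointed Hilbert basis of corank $m$, in any dimension, is covered by the cones of its basic sets with $D(I)\le\delta(m)$.

**Theorem 2.2** *For every $m\ge1$,*
$$2^{\lfloor m/4\rfloor}\le\delta(m)\le\kappa^m .$$
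*The limit of $\delta(m)^{1/m}$ exists and lies between $2^{1/4}$ and $\kappa$.*

**Proof.** The upper bound is Theorem 2.1. We show that
$$\delta(m+m')\ge\delta(m)\,\delta(m'). \tag{2.4}$$
Choose a Hilbert basis $H$ of corank $m$, and $w\in\mathrm{cone}(H)$, such that every basic set whose cone contains $w$ has determinant at least $\delta(m)$. Choose $H'$ and $w'$ in the same way for $m'$.

The vectors $(a,0)$, $a\in H$, and $(0,a')$, $a'\in H'$, form a pointed Hilbert basis of corank $m+m'$. Each of its basic sets is the union of a basic set of $H$ and a basic set of $H'$, and the determinants multiply. If the cone of the union contains $(w,w')$, the cones of the two parts contain $w$ and $w'$. This proves (2.4).

Theorem 1.2 gives $\delta(4)\ge2$, and $\delta(m)\ge1$ for all $m$. The lower bound follows from (2.4), and the limit exists by Fekete's lemma.

Q.E.D.

Sebő's conjectures also ask for polynomial algorithms. The parameter $\rho$ allows us to use an approximate maximizer of the determinant.

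**Theorem 2.3** *Given a pointed Hilbert generating system $H$ of corank $m$ and a rational $w\in\mathrm{cone}(H)$, one can find in deterministic polynomial time a basic set $I$ with $w\in\mathrm{cone}(A_I)$ and $D(I)=O(16^m)$. Both $n$ and $m$ are part of the input, and the implied constant is absolute.*

**Proof.** Compute $B$ using the Hermite normal form (see Schrijver (1986)). By Theorem 4 of Nikolov (2015), the largest principal $m\times m$ minor of a positive semidefinite matrix can be approximated within a factor $e^{m+o(m)}$ in deterministic polynomial time. Apply this to $BB^{\mathsf T}$, whose principal $m\times m$ minors are the numbers $(\det B_T)^2$. By (1.1) we obtain a set $I_0$ as in Theorem 2.1 with $\rho=e^{m/2+o(m)}$.

Find an optimal vertex $\pi$ of the dual of (1.2), so that $w\in\mathrm{cone}(H_\pi)$. Then find a basic set $I\subseteq I_\pi$ whose cone contains $w$. Both steps are linear programming problems. Since $\kappa\sqrt e<16$, Theorem 2.1 gives the bound.

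Q.E.D.

## 3. Subdivisions into smaller Hilbert bases

The cells in Section 2 have small determinants, but they need not be Hilbert bases. Conjecture C asks for pieces that are. To obtain them we use the set
$$U=\{u\in L:u\le1\}.$$
Its elements are the relations that rewrite a sum of distinct elements of $H$ as a non-negative integer combination of the others. These are the relations in Sebő's proof for corank 1 and in his notion of uncrossability. The set $U$ is finite, because pointedness makes $\{z\in S:z\le1\}$ bounded.

The following observation is a form of the symmetry of parallelepipeds that Sebő used to prove his bound $2n-2$:

(3.1) *if $z$ is a remainder of $x$ and $z'$ is a remainder of $-x$, then $z+z'\in U$.*

Indeed, $z+z'$ is an integer vector of $S$ with all coordinates less than 2.

**Theorem 3.1** *Let $H$ be a pointed Hilbert generating system, and suppose that $cu\le0$ for every $u\in U$. Then every cell of $c$ is a Hilbert generating system. If $H$ is a Hilbert basis, so is every cell.*

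**Proof.** Let $w\in\mathrm{cone}(H_\pi)\cap\mathbb Z^n$. Write $w=A\lambda$ with $\lambda\ge0$ supported on $I_\pi$, and also $w=A\mu$ with $\mu$ integer. Let $z$ and $z'$ be remainders of $\lambda-\mu$ and $\mu-\lambda$.

Outside $I_\pi$ the coordinates of $z$ and $z'$ are non-positive. By (1.3), $cz\ge0$ and $cz'\ge0$. By (3.1), $cz+cz'\le0$. Hence $cz=0$, and (1.3) shows that $z$ vanishes outside $I_\pi$.

Now $\lambda-z$ is an integer vector supported on $I_\pi$, its coordinates exceed $-1$, and $A(\lambda-z)=w$. This proves the first assertion. The second follows because minimality passes to subfamilies.

Q.E.D.

It remains to see how much can be gained by a good choice of $c$. Put
$$f(m)=m!\cdot14^{m2^{m+1}} .$$

**Theorem 3.2** *Let $H$ be a pointed Hilbert basis of corank $m\ge1$. There exists $c$ with the following properties.*

*(i) Every cell of $c$ is a Hilbert basis, and every basic set $I$ contained in a cell satisfies $D(I)\le f(m)$.*

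*(ii) Either all cells are proper subsets of $H$, or the origin is the only interior lattice point of the convex hull of the Gale diagram of $H$.*

We prepare the proof with two lemmata. In both, $H$ is a pointed Hilbert generating system.

**Lemma 2** *The set $U$ spans $S$.*

**Proof.** Let $g$ be a linear function on $S$ that vanishes on $U$. By (3.1), $g(z)=-g(z')$ for every remainder $z$ of $x$ and every remainder $z'$ of $-x$. So $g(z)$ depends only on $x$; denote it by $\varphi(x)$. The function $\varphi$ is periodic with respect to $L$.

If $z$ is a remainder of $x$, then $z+\varepsilon$ is a remainder of $x+\varepsilon$ for all sufficiently small $\varepsilon\in S$. Hence $\varphi-g$ is locally constant on $S$, and therefore constant. It follows that $g$ is periodic too. So $g$ vanishes on $L$, and thus on $S$.

Q.E.D.

**Lemma 3** *Let $W\subseteq S$ be a linear subspace of dimension $d\ge1$ with $W=\mathrm{cone}(U\cap W)$. Let the columns of $B'$ form a basis of the lattice $W\cap\mathbb Z^k$, and let $Q\subseteq\mathbb R^d$ be the convex hull of the rows of $B'$. Then the origin is the only interior lattice point of $Q$, and every $d\times d$ minor of $B'$ is at most $f(d)$ in absolute value.*

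**Proof.** By pointedness, $B'y$ has a positive coordinate for every $y\ne0$. So the origin is an interior point of $Q$.

Let $q$ be any interior lattice point of $Q$. If $0\ne u=B'y\in U\cap W$, then $y\in\mathbb Z^d$, and
$$qy<\max\{py:p\in Q\}=\max_i u_i\le1 .$$
Since $qy$ is an integer, $qy\le0$. These vectors $y$ generate $\mathbb R^d$ as a cone, so $q=0$.

The absolute value of a $d\times d$ minor of $B'$ is $d!$ times the volume of a simplex contained in $Q$. The bound now follows from Theorem 1.3.

Q.E.D.

**Proof of Theorem 3.2.** Let $W$ be the largest linear subspace contained in the polyhedral cone $\mathrm{cone}(U)$. It is the smallest face of that cone. So $W=\mathrm{cone}(U\cap W)$, and there exists $c\in\mathbb R^k$ with
$$cu=0\quad(u\in U\cap W),\qquad cu<0\quad(u\in U\setminus W).$$
By Theorem 3.1, every cell $H_\pi$ of $c$ is a Hilbert basis. Let $T$ be the complement of $I_\pi$. The Hilbert kernel of $H_\pi$ can be identified with
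$$S_\pi=\{x\in S:x_T=0\}.$$
By (1.3), $c$ vanishes on $S_\pi$, so $U\cap S_\pi\subseteq W$. By Lemma 2 applied to $H_\pi$, the set $U\cap S_\pi$ spans $S_\pi$. Therefore
$$S_\pi\subseteq W. \tag{3.2}$$

To prove (i), let $I\subseteq I_\pi$ be basic, and put $J=I_\pi\setminus I$, $r=|J|=\dim S_\pi$ and $d=\dim W$. If $r=0$, then $H_\pi$ is linearly independent and generates $\mathbb Z^n$, so $D(I)=1$.

Otherwise, use (3.2) to extend a basis of $S_\pi\cap\mathbb Z^k$ to a basis of $W\cap\mathbb Z^k$. Write the latter as the columns of $B'$, starting with the $r$ vectors from $S_\pi$. The rows of $B'$ indexed by $T$ vanish in the first $r$ columns. They have rank $d-r$, since $S_\pi=\{x\in W:x_T=0\}$. Choose $T'\subseteq T$ indexing $d-r$ independent rows.

The square matrix $B'_{J\cup T'}$ is block triangular. Its first diagonal block has determinant $\pm D(I)$, by (1.1) applied to $H_\pi$. The determinant of its second diagonal block is a nonzero integer. Lemma 3 gives $D(I)\le f(d)\le f(m)$.

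To prove (ii), suppose first that $W\ne S$. Then (3.2) shows that $S_\pi\ne S$, so every cell is a proper subset of $H$. If $W=S$, apply Lemma 3 with $B'=B$.

Q.E.D.

**Corollary** *For every $m\ge1$ there is a finite list of finite subsets of $\mathbb Z^m$ with the following property. Let $H$ be a pointed Hilbert basis of corank $m$, in any dimension, whose set of Gale vectors is not $GL_m(\mathbb Z)$-equivalent to a member of the list. Then $\mathrm{cone}(H)$ has a regular subdivision whose cells are Hilbert bases properly contained in $H$. Such a subdivision exists, in particular, whenever some basic set of $H$ has $D(I)>f(m)$.*

**Proof.** By Theorem 1.3 there are finitely many equivalence classes of lattice polytopes in $\mathbb R^m$ whose only interior lattice point is the origin. List all sets of lattice points contained in one representative of each class, and apply Theorem 3.2(ii). The last assertion follows from Theorem 3.2(i).

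Q.E.D.

Thus the covering statement of Conjecture C holds in each corank with finitely many exceptional diagrams. The finiteness concerns sets of Gale vectors. A vector may be repeated in a diagram, and we do not bound the number of repetitions. Some exceptions must occur in corank at most 4, since otherwise repeated subdivision would contradict Theorem 1.2. The obstructions to shrinking a Hilbert basis were studied by Bruns and Gubeladze (1999) through their *tight* cones, from which no single element can be removed without losing the Hilbert basis property.

## 4. Other remarks

### I. Totally dual integral systems

Gerards and Sebő (1987) showed that, for a totally dual integral description of a full-dimensional polyhedron, the active rows at each vertex contain a unimodular basis. That basis need not be optimal for a given objective function. Theorem 2.1 bounds the determinant of an optimal one in terms of the degeneracy of the vertex.

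**Theorem 4.1** *Let $Gx\le h$ be a totally dual integral system in $n$ variables, where $G$ is an integer matrix without zero rows. Suppose that it defines a full-dimensional polyhedron with a vertex, and that at most $n+m$ rows are active at each vertex. Then every objective function with a finite maximum has an optimal dual solution supported on $n$ linearly independent rows whose determinant is at most $10^m$ in absolute value.*

**Proof.** The maximum is attained at a vertex, so the objective vector lies in the cone of the rows active there. These rows form a Hilbert generating system, by Giles and Pulleyblank (1979). They are pointed because the polyhedron is full-dimensional. If there are exactly $n$ of them, their determinant is $\pm1$. Otherwise apply Theorem 2.1. In both cases the objective vector is a non-negative combination of $n$ active rows with the required determinant, and this combination is an optimal dual solution.

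Q.E.D.

### II. The hypotheses

Neither hypothesis of Theorem 2.1 can be dropped. Let $p,q\ge2$ be coprime. The pair $(p,-q)$ generates $\mathbb Z$ by non-negative integer combinations, but it is not pointed. The pair $(p,q)$ is pointed and generates the lattice $\mathbb Z$, but it is not a Hilbert generating system. Both pairs have corank 1, and all their determinants are at least $\min\{p,q\}$.

### III. Open questions

Theorem 2.2 defines a constant $\lim\delta(m)^{1/m}$, which lies between $1.18$ and $9.61$. We do not know its value. We also do not know whether the doubly exponential bound in Theorem 3.2 can be made singly exponential. Finally, our question has a counterpart with the roles of $n$ and $m$ exchanged: can the determinants in Conjecture B be bounded in terms of the dimension alone?
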